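# The Value of Monotonicity in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much monotonicity can shorten the minimax confidence interval (CI) in a sharp regression discontinuity design (RDD) with a Lipschitz regression function and $d$ running variables, $k$ of which are monotone. For the effect at a boundary point, the length never falls by more than half, whatever the sample, the norm and the dimension. In large samples and at a smooth boundary, monotonicity is worth the same as multiplying the sample size by a factor $G$. We show that $(d+1)/(d-k+1)\le G\le 2^k$ and find all norms that attain each bound. For weighted averages of effects along the boundary, the cap of two fails: under the $\ell_p$ norm, the supremum of the ratio of lengths is exactly $1+k^{1-1/p}$. Random sampling restores the cap when the allocation rule is linear and $d\neq3$. For $d\ge4$, the sample size factor is governed by the Santaló point of the set of admissible gradients. It is again at most $2^k$, but it can be exponentially larger for the average than for any of the effects being averaged.

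## 1 Introduction

Honest inference in RDDs starts from a function space, and a smaller space gives a shorter CI (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). Kwon and Kwon (2020a) add monotonicity to a Lipschitz condition and derive the minimax CI for a general norm and any number of running variables. In their numerical example, the CI that ignores monotonicity is up to 30% longer with one running variable and up to 40% longer with two. They conclude that the restriction matters most when there are several running variables. This raises the question of how large, and how small, its value can be.

We answer this question for the RD parameter at a boundary point. The ratio of lengths is at most two in every sample. In large samples it is determined by the volume of one convex body, for which we give sharp bounds. The $\ell_1$ norm, which is the one used in the numerical example, is the most favorable to monotonicity. The $\ell_\infty$ norm is the least favorable. Under it, the ratio at a smooth boundary peaks at 1.32, with three running variables, and then falls to one.

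We also consider the weighted average of conditional treatment effects along the boundary (weighted CATE), which Kwon and Kwon (2020a) leave as an extension. Here monotonicity has a second effect: a function that is least favorable at one boundary point may be unable to be least favorable at its neighbors. We find the exact worst-case size of this effect over all designs. Under random sampling with a linear allocation rule, we find the limiting ratio of lengths for $d=2$. For $d\geq4$ we determine it up to a factor $1+O(\log d/d)$, uniformly over norms.

Our starting point is the modulus of continuity calculated by Kwon and Kwon (2020a,b). The second paper also gives its large-sample form and shows that monotonicity leaves the minimax rate unchanged. Neither paper bounds the gain in the constant. For boundary averages, Cattaneo, Titiunik and Yu (2025) and Chen and Gao (2025) obtain rates under smoothness conditions alone. Unlike them, we require coverage conditional on the running variables. Bias then dominates when $d$ is large, as it does for the matching estimators of Armstrong and Kolesár (2021).

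Several of our arguments come from convex geometry. When $k=d$, our factor is $G=|\mathrm{conv}(K\cup -K)|/|K|$, where $K$ is the nonnegative part of the unit ball. In that case $G\le2^d$ is an inequality of Rogers and Shephard (1958), and $G\geq d+1$ can be deduced from the mixed volume formulas of Artstein-Avidan, Sadovsky and Sanyal (2023). Partial monotonicity leads to a different body, and to our knowledge the lower bound for it is new. For the weighted CATE, we use a symmetrization theorem of Meyer and Reisner (2006) and a smoothing argument in the spirit of Talagrand (1992).

Section 2 sets up the problem. Section 3 treats the effect at a point and Section 4 the weighted CATE. Section 5 evaluates the formulas for $\ell_p$ norms, and Section 6 concludes. Proofs are in Appendix A.

## 2 Setting

We observe $y_i=f(x_i)+u_i$ for $i=1,\dots,n$. The running variables lie in a compact hyperrectangle $\mathcal X\subset\mathbb R^d$ that contains the origin in its interior. It is partitioned into connected treatment and control regions $\mathcal X_t$ and $\mathcal X_c$, each containing an observation, and $f=f_q$ on $\mathcal X_q$ for $q\in\{t,c\}$. Given a probability measure $W$ on their common boundary $\mathcal B$, the parameter is
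$$L_Wf=\int (f_t-f_c)\,dW .$$
The RD parameter at $0\in\mathcal B$ corresponds to a point mass at the origin.

**Assumption 1.** Conditional on $\{x_i\}$, the errors are independent with $u_i\sim N(0,\sigma^2(x_i))$, and $\sigma(\cdot)>0$ is known.

The large-sample results use a further condition.

**Assumption 2.** The $x_i$ are i.i.d. with density $\varphi$. Both $\varphi$ and $\sigma$ are continuous and positive on $\mathcal X$.

### 2.1 Function space

Let $\|\cdot\|$ be a norm that is nondecreasing in the absolute value of each coordinate. Write $B$ for its unit ball and $\|\cdot\|_*$ for its dual. For a set, $|\cdot|$ denotes volume in the relevant dimension.

Fix $C>0$ and a set $\mathcal V\subseteq\{1,\dots,d\}$ with $k$ elements. Let $\Lambda_{\mathcal V}(C)$ consist of the $C$-Lipschitz functions on $\mathcal X$ that are nondecreasing in each coordinate in $\mathcal V$. We write $f\in\mathcal F_{\mathcal V}(C)$ when both mean potential outcome functions, $f_t$ and $f_c$, belong to $\Lambda_{\mathcal V}(C)$.

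Let $(z)_{\mathcal V+}$ be $z$ with its negative coordinates in $\mathcal V$ replaced by zero. Define
$$P=\{\beta:\|\beta\|_*\le1,\ \beta_j\ge0\text{ for }j\in\mathcal V\},\qquad a(z)=\|(z)_{\mathcal V+}\|=\max_{\beta\in P}\beta\cdot z .$$
Thus $CP$ is the set of admissible gradients. Passing through the point $x'+(x-x')_{\mathcal V+}$ shows that $h\in\Lambda_{\mathcal V}(C)$ if and only if
$$h(x)-h(x')\le C\,a(x-x')\quad\text{for all }x,x'\in\mathcal X. \tag{1}$$
The class is closed under maxima and minima, and it contains $Ca(\cdot-x_0)$ and $-Ca(x_0-\cdot)$ for every $x_0$. Each member extends to $\mathbb R^d$, with (1) preserved, by the formula $\inf_{x'}\{h(x')+Ca(x-x')\}$.

We will use the symmetrized norm and its unit ball,
$$N(z)=\tfrac12\{a(z)+a(-z)\},\qquad D=\{z:N(z)\le1\}.$$
The optimal kernel of Kwon and Kwon (2020a) is $[1-2N(z)]_+$. Write $z=(u,y)$, where $u$ collects the coordinates in $\mathcal V$. By the triangle inequality and the monotonicity of the norm,
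$$\tfrac12\|z\|\le\|(u/2,y)\|\le N(z)\le\|z\| . \tag{2}$$

### 2.2 Minimax length

Fix $\alpha\in(0,1/2)$, and let $\mathrm{cv}_\alpha(t)$ be the $1-\alpha$ quantile of $|Z+t|$ for standard normal $Z$. An affine estimator with worst-case bias $\eta$ and standard deviation $s$ yields a CI of length
$$\ell(\eta,s)=2s\,\mathrm{cv}_\alpha(\eta/s),\qquad \ell(\eta,0)=2\eta .$$
This function is continuous, homogeneous of degree one and nondecreasing in both arguments. It satisfies
$$2\eta+2z_{1-\alpha}s\le\ell(\eta,s)\le2\eta+2z_{1-\alpha/2}s . \tag{3}$$

Let $\mathcal L_{\mathcal V}(C)$ be the smallest such length over all affine estimators, with the bias taken over $\mathcal F_{\mathcal V}(C)$ and conditional on the design. This is the length of the minimax CI. We study the ratio
$$R=\mathcal L_\emptyset(C)/\mathcal L_{\mathcal V}(C)\ge1 ,$$
assuming $k\geq1$ in the statements below.

## 3 Effect at a Boundary Point

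In this section, $W$ is the point mass at the origin. The first result needs no condition on the design or on the allocation rule.

**Theorem 3.1.** *Under Assumption 1,*
$$\mathcal L_{\mathcal V}(C)\ \ge\ \mathcal L_\emptyset(C/2)\ \ge\ \tfrac12\mathcal L_\emptyset(C).$$
*Hence $R\le2$. For every norm and every $\mathcal V$, this constant is the best possible.*

Assuming monotonicity therefore never shortens the minimax CI by more than halving the Lipschitz constant would.

**Remark 1** (Bounds on partial derivatives). Suppose $\|z\|=\sum_jc_j|z_j|$. Then $a(z)=N(z)+\frac12\sum_{j\in\mathcal V}c_jz_j$. By (1), the minimax CI under monotonicity is *identical* to one without it, computed after subtracting $\frac C2\sum_{j\in\mathcal V}c_jx_{ij}$ from $y_i$ and halving $c_j$ for $j\in\mathcal V$. Adding a linear trend to make a Lipschitz function monotone is a familiar device; see, for example, Kitouni, Nolte and Williams (2023).

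In large samples the ratio depends on
$$G=|D|/|B| .$$

**Proposition 3.2.** *Let Assumptions 1 and 2 hold. Suppose there are cones $\mathcal K_t,\mathcal K_c$ of positive volume such that $\mathbb 1\{\varepsilon z\in\mathcal X_q\}\to\mathbb 1\{z\in\mathcal K_q\}$ for almost every $z$ as $\varepsilon\downarrow0$. Then both lengths are of order $n^{-1/(d+2)}$, and*
$$R\ \to_p\ \left(\frac{\sum_q|B\cap\mathcal K_q|^{-1/(d+1)}}{\sum_q|D\cap\mathcal K_q|^{-1/(d+1)}}\right)^{\frac{d+1}{d+2}} . \tag{4}$$
*If the boundary is smooth at the origin, so that the cones are half-spaces, the limit is $G^{1/(d+2)}$.*

At a smooth boundary, a researcher who does not assume monotonicity thus needs $G$ times as many observations to reach the same length. This factor does not depend on the orientation of the boundary. The next theorem gives its exact range.

**Theorem 3.3.** *Let $c_j=\|e_j\|$. For every norm,*
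$$\frac{d+1}{d-k+1}\ \le\ G\ \le\ 2^k .$$
*The upper bound is attained if and only if $\|(u,y)\|=\sum_{j\in\mathcal V}c_j|u_j|+\|(0,y)\|$. The lower bound is attained if and only if $\|(u,y)\|=\max\{\max_{j\in\mathcal V}c_j|u_j|,\|(0,y)\|\}$.*

Full monotonicity is always worth at least a $(d+1)$-fold increase in the sample. Partial monotonicity can be worth much less. If half of the variables are monotone, then $G=2^{d/2}$ under the $\ell_1$ norm, while $G<2$ under the $\ell_\infty$ norm in every dimension.

**Remark 2** (Corners). Suppose $k=d$ and individuals are treated when all running variables are negative. Then $|D\cap\mathcal K_t|=|B|$ and $|D\cap\mathcal K_c|=(G-1)|B|$. The limit (4) is increasing in $G$, so the same two families of norms are extremal.

## 4 Weighted CATE

### 4.1 Arbitrary designs

One might expect Theorem 3.1 to extend to averages of the effects it covers, but it does not. Let $c\in\mathbb R^d$ have coordinates $\|e_j\|$ for $j\in\mathcal V$ and zero otherwise, and put
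$$\kappa=1+\|c\|_* .$$
For the $\ell_p$ norm, $\kappa=1+k^{1-1/p}$.

**Theorem 4.1.** *Under Assumption 1, $\mathcal L_{\mathcal V}(C)\ge\mathcal L_\emptyset(C/\kappa)\ge\mathcal L_\emptyset(C)/\kappa$ for every $W$. For every norm and every $\mathcal V$, the supremum of $R$ over designs, variances, allocation rules and weights equals $\kappa$.*

The extremal designs place observations and target points alternately along a loop that rises along a diagonal and returns parallel to the axes. A Lipschitz function can oscillate all the way around the loop. A monotone function can only lose on the way down what it gained on the diagonal.

**Remark 3** (Jordan decomposition). Every 1-Lipschitz function $g$ is the difference of the functions $(c\cdot x+g)/2$ and $(c\cdot x-g)/2$, which belong to $\Lambda_{\mathcal V}(\kappa/2)$. The proof of Theorem 4.1 shows that no decomposition can improve on the constant $\kappa/2$ for all $g$. With the Euclidean norm and $k=d$, the best constant is $(1+\sqrt d)/2$.

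### 4.2 Random designs

The designs in Theorem 4.1 are special, so we now turn to random sampling.

**Assumption 3.** $\mathcal X_t=\{x\in\mathcal X:\nu\cdot x<0\}$ for a Euclidean unit vector $\nu$. The measure $W$ has a bounded density $w$ on the hyperplane $H=\nu^\perp$, with compact support in the interior of $\mathcal X$.

With two running variables, the observations are dense along the boundary relative to the bandwidth, and only the slope across the boundary matters. Let
$$\lambda_{\mathcal V}=\min\{2N(v):\nu\cdot v=1\}.$$

**Proposition 4.2.** *Under Assumptions 1–3 with $d=2$, both lengths are of order $n^{-1/3}$, and $R^3\to_p\lambda_\emptyset/\lambda_{\mathcal V}\le2$. If $\nu\ge0$ and $\nu$ is supported on $\mathcal V$, the limit is $2$ for every norm.*

With four or more running variables, the gaps between observations dominate. For $\beta$ in the interior of $P$, let
$$T_\beta=\{z:a(z)-\beta\cdot z\le1\},\qquad \overline G=\min_\beta|T_\beta|/|B| .$$
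The set $T_\beta$ is the polar body of $P-\beta$, and the minimizing $\beta$ is the *Santaló point* of $P$.

**Theorem 4.3.** *Let Assumptions 1–3 hold with $d\ge4$. Then*
$$n^{1/d}\mathcal L_\emptyset(C)\ \to_p\ A:=4C\,\Gamma(1+1/d)\int\big(\varphi|B|/2\big)^{-1/d}dW,$$
*and, with $c_0=800e^3$,*
$$\max\Big\{G,\ \frac{\overline G}{c_0d^6}\Big\}-o_p(1)\ \le\ R^d\ \le\ \overline G+o_p(1).$$
*Moreover, $\overline G\le2^k$ for every norm.*

Since the rate is $n^{-1/d}$, the sample size factor is now $R^d$. It obeys both bounds of Theorem 3.3, and it tends to $2^k$ under the $\ell_1$ norm. Because $(c_0d^6)^{1/d}=1+O(\log d/d)$, the ratio of lengths is $\overline G^{1/d}$ up to a factor of that size. For large $d$, the linear function whose gradient is $C$ times the Santaló point is thus nearly least favorable.

Without monotonicity, it is asymptotically optimal to average nearest neighbor estimators and their pointwise bias bounds. Under monotonicity, that procedure delivers only the factor $G$. The factor $\overline G/(c_0d^6)$ is delivered by pooling all observations in a thin slab along the boundary.

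**Remark 4** (Other criteria). The proofs bound the modulus of continuity defined in Appendix A, so the results also hold with $R$ replaced by the ratio of moduli at a fixed $\delta>0$. By Theorem 3.1 of Armstrong and Kolesár (2018), the modulus at $z_{1-\alpha}+z_\tau$ is the minimax $\tau$-quantile of excess length among all one-sided CIs, affine or not.

## 5 Numerical Illustration

Take the $\ell_p$ norm and $k=d$. Integrating $e^{-2N}$ over each orthant gives
$$G=\sum_{j=0}^d\frac{\Gamma(1+d/p)}{\Gamma(1+j/p)\,\Gamma(1+(d-j)/p)} .$$
By Stirling's formula, $G^{1/(d+2)}\to2^{1/p}$ as $d\to\infty$.

| $d$ | $\ell_1$ | $\ell_2$ | $\ell_\infty$ |
|---|---|---|---|
| 1 | 1.26 (2) | 1.26 (2) | 1.26 (2) |
| 2 | 1.41 (4) | 1.35 (3.27) | 1.32 (3) |
| 3 | 1.52 (8) | 1.38 (5) | 1.32 (4) |
| 10 | 1.78 (1024) | 1.41 (63.6) | 1.22 (11) |
| $\to\infty$ | 2 | $\sqrt2$ | 1 |

*Table 1: Limiting ratio of lengths at a smooth boundary point, with $G$ in parentheses.*

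Under the $\ell_1$ norm $D=2B$, so the first column applies at corners as well. Its first two entries are the large-sample counterparts of the 30% and 40% reported by Kwon and Kwon (2020a).

Under the $\ell_\infty$ norm, $P$ is a simplex and its Santaló point is its centroid. Hence
$$G=d+1,\qquad \overline G=\frac{(d+1)^{d+1}}{2^d\,d!},\qquad \kappa=d+1 .$$
As $d$ grows, the large-sample ratio of lengths tends to one at each point of a linear boundary. For the average over those points it tends to $e/2\approx1.36$. Over arbitrary designs it can approach $d+1$.

## 6 Conclusion

We have found the range of the gain from monotonicity for the RD parameter, its exact worst case for the weighted CATE, and its size under random sampling. For the RD parameter, monotonicity is never worth more than halving the Lipschitz constant, and how much of that gain is realized depends on the norm. Two questions remain open.

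**Three running variables.** For the weighted CATE with $d=3$, the bandwidth and the spacing of the design have the same order. We have only Theorem 4.1 in this case, and we do not know whether random sampling restores the bound of two.

**Exact constants.** For fixed $d\ge4$, Theorem 4.3 gives the limit of $R$ only when $G=\overline G$. The factor $c_0d^6$ is crude, and the exact limit appears to involve an optimal matching constant.

## A Lemmas and Proofs

**Definition 1.** The *modulus of continuity* is
$$\omega_{\mathcal V}(\delta;C)=\sup\Big\{L_Wg:\ g\in\mathcal F_{\mathcal V}(C)-\mathcal F_{\mathcal V}(C),\ \sum_i g(x_i)^2/\sigma^2(x_i)\le\delta^2\Big\}.$$

It is finite, nonnegative, nondecreasing and concave in $\delta$. By scaling, for $\theta\ge1$,
$$\omega_\emptyset(\delta;C/\theta)=\omega_\emptyset(\theta\delta;C)/\theta\ \ge\ \omega_\emptyset(\delta;C)/\theta. \tag{5}$$
We drop arguments when they are clear. In limits as $n\to\infty$, the dimension and the norm are fixed.

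### A.1 Lemmas

Part (i) of the first lemma is a form of results of Donoho (1994) and Low (1995).

**Lemma A.1.** *(i) $\mathcal L=\inf\{\ell(\eta,s):\ \omega(\delta)\le2\eta+s\delta\text{ for all }\delta\ge0\}$. In particular, $\mathcal L\ge\omega(0)$, and if two moduli satisfy $\omega_1\le\theta\omega_2$, then $\mathcal L_1\le\theta\mathcal L_2$.*

*(ii) Let $\rho\in(0,1)$ and $A_0>0$. If $t_n\omega_n(\delta)\to_pA_0\delta^\rho$ for every $\delta>0$, then $t_n\mathcal L_n\to_pA_0\chi$, where $\chi\in(0,\infty)$ depends only on $\rho$ and $\alpha$.*

*Proof.* (i) With the best intercept, an affine estimator with weights $\pi_i$ has worst-case bias $\frac12\sup_g\{L_Wg-\sum_i\pi_ig(x_i)\}$, where $g$ ranges over $\mathcal F-\mathcal F$. The weights with standard deviation at most $s$ form a compact convex set. By the minimax theorem, the smallest bias among them is $\frac12\sup_\delta\{\omega(\delta)-s\delta\}$. The claims follow from the properties of $\ell$.

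(ii) Let $A_0\chi$ be the infimum in (i) for the function $A_0\delta^\rho$. Passing to subsequences and using monotonicity, we may assume that the convergence is almost sure and locally uniform.

Suppose $A_0\delta^\rho\le2\eta+s\delta$ for all $\delta$. Fix $\varepsilon>0$, and choose $\delta_1$ with $A_0\delta_1^\rho<s\delta_1$. Eventually $t_n\omega_n(\delta)\le2(\eta+\varepsilon)+s\delta$ on $[0,\delta_1]$, and by concavity $t_n\omega_n(\delta)\le s\delta$ beyond $\delta_1$. Hence $\limsup t_n\mathcal L_n\le A_0\chi$.

Conversely, nearly optimal pairs $(\eta_n,s_n)$ for $t_n\omega_n$ are bounded by (3). Each of their limit points defines a line above $A_0\delta^\rho$. Hence $\liminf t_n\mathcal L_n\ge A_0\chi$. ∎

The next formula is due to Kwon and Kwon (2020a,b).

**Lemma A.2.** *If $W$ is the point mass at the origin, then*
$$\omega_{\mathcal V}(\delta;C)=\sup\Big\{h_t+h_c:\ h_t,h_c\ge0,\ \sum_q\sum_{x_i\in\mathcal X_q}\frac{[h_q-2CN(x_i)]_+^2}{\sigma^2(x_i)}\le\delta^2\Big\}.$$

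*Proof.* By (1), a difference $g$ of two members of $\Lambda_{\mathcal V}(C)$ satisfies $|g(x)|\ge[g(0)-2CN(x)]_+$. Equality holds, with $g(0)=h$, for the difference between $\max\{Ca(x),h-Ca(-x)\}$ and $Ca(x)$. ∎

Under Assumption 3, let $H_t$ and $H_c$ be the half-spaces that contain $\mathcal X_t$ and $\mathcal X_c$.

**Lemma A.3.** *Let Assumptions 2 and 3 hold. Let $T$ be a convex body with the origin in its interior and gauge $\gamma$, and put $\Delta_n(b)=\min_{x_i\in\mathcal X_q}\gamma(x_i-b)$. Then the supremum of $\Delta_n$ over the support of $W$ is $O_p((\log n/n)^{1/d})$, and*
$$n^{1/d}\int\Delta_n\,dW\ \to_p\ \Gamma(1+1/d)\int\big(\varphi\,|T\cap H_q|\big)^{-1/d}dW .$$

*Proof.* There are $c_1,t_0>0$ such that $\Pr(\Delta_n(b)>t)\le e^{-c_1nt^d}$ for all $t\le t_0$ and all $b$ in the support. Since $\Delta_n$ is Lipschitz, a union bound over a grid gives the first claim.

We may therefore replace $n^{1/d}\Delta_n$ by $U_n=n^{1/d}\min\{\Delta_n,t_0\}$, whose moments of each order are bounded uniformly in $n$ and $b$. For $b\ne b'$, the pair $(U_n(b),U_n(b'))$ converges in distribution to a pair of independent variables. The survival function of the first is $\exp\{-\varphi(b)|T\cap H_q|t^d\}$. By dominated convergence, the mean of $\int U_n\,dW$ tends to the stated limit and its variance tends to zero. ∎

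We use the following published results. Here $Q$ and $T$ are convex bodies in $\mathbb R^d$, the centroid of $T$ is the origin, and $H$ is a hyperplane through the origin.

- **(F1)** The volume of the polar body $(Q-\beta)^\circ$ has a unique minimizer $\beta$ in the interior of $Q$, and the corresponding polar body has its centroid at the origin. Also, $-T\subseteq dT$ (Schneider, 2014).
- **(F2)** The minimal volume in (F1) does not decrease when $Q$ is replaced by a Steiner symmetral (Meyer and Reisner, 2006).
- **(F3)** Every section of $T$ parallel to $H$ has volume at most $e\,|T\cap H|$ (Fradelizi, 1997).
- **(F4)** For every nonzero $\theta\in H$, the set $\{z\in T\cap H:\theta\cdot z\ge0\}$ has volume at least $(\frac{d-1}{d+1})^{d-1}|T\cap H|\geq e^{-2}|T\cap H|$ (Myroshnychenko, Stephen and Zhang, 2018).

**Lemma A.4.** *Let $T$ have gauge $\gamma$ and centroid at the origin, and let $\Sigma=T\cap H$ with $H=\nu^\perp$.*

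*(i) There is a vector $v$ with $\gamma(\pm v)\le1/d$ and $(\nu\cdot v)|\Sigma|\ge|T|/(2ed^2)$.*

*(ii) There is a random vector $\xi\in\Sigma$ with mean zero and density at most $e^2/|\Sigma|$ on $H$.*

*Proof.* (i) Let $z^*$ maximize $|\nu\cdot z|$ over $T$. By (F3), $|T|\le2e|\nu\cdot z^*|\,|\Sigma|$. By (F1), $\gamma(\pm z^*)\le d$. Take $v=\pm z^*/d^2$, with the sign that makes $\nu\cdot v$ positive.

(ii) The means of the densities on $\Sigma$ bounded by $e^2/|\Sigma|$ form a compact convex set. If it missed the origin, some $\theta\in H$ would have a negative inner product with all its elements. By (F4), the uniform density on $\{z\in\Sigma:\theta\cdot z\ge0\}$ is one of these densities, which is a contradiction. ∎

**Lemma A.5.** *Let Assumptions 1–3 hold with $d\ge4$. Let $T=T_\beta$, where $\beta$ is the Santaló point of $P$. Suppose $\varphi\ge\varphi_0>0$ on a neighborhood of the support of $W$. For each $q$, there is an affine estimator of $\int f_q\,dW$ with standard deviation $o_p(n^{-1/d})$ and worst-case bias at most*
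$$C\,(400e^3d^6)^{1/d}\,\big(n\varphi_0|T|/2\big)^{-1/d}+o_p(n^{-1/d}).$$

*Proof.* We take $C=1$ and consider the side $\nu\cdot x>0$; the other side is treated with $-v$ in place of $v$. The gauge of $T$ is $\gamma(z)=a(z)-\beta\cdot z$. Take $\Sigma$, $v$ and $\xi$ from Lemma A.4, and define $r$ by
$$n\varphi_0r^d(\nu\cdot v)|\Sigma|=400d^4 . \tag{6}$$
Since $d\ge4$, we have $(nr)^{-1/2}=o(r)$.

*Step 1: the estimator.* Write $x=b+tv$ with $b\in H$, so that $dx=(\nu\cdot v)\,db\,dt$. Define
$$\psi(x)=\frac{w(b)\,\mathbb 1\{0<t<r\}}{r\,(\nu\cdot v)\,\varphi(x)},\qquad \mu_n=\frac1n\sum_i\psi(x_i)\,\delta_{b_i}.$$
Then $E\mu_n=W$ and $E\psi(x_i)^2=O(1/r)$, so the total mass of $\mu_n$ is $1+o_p(r)$. Let $\pi_i=\psi(x_i)/\sum_j\psi(x_j)$, and use the estimator
$$\sum_i\pi_i(y_i-\beta\cdot x_i)+\int\beta\cdot b\,dW(b).$$
Its standard deviation is $O_p((nr)^{-1/2})=o_p(r)$.

Its bias is $\sum_i\pi_iF(x_i)-\int F\,dW$, where $F(x)=f_q(x)-\beta\cdot x-f_q(0)$. After extension to $\mathbb R^d$, this function satisfies
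$$F(0)=0,\qquad F(x)-F(x')\le\gamma(x-x'). \tag{7}$$
Such functions are uniformly bounded on bounded sets, and $|F(x_i)-F(b_i)|\le r/d$ whenever $\pi_i>0$. Writing $\mu F$ for $\int F\,d\mu$, the worst-case bias is therefore at most
$$\max\{Z_+,Z_-\}+r/d+o_p(r),\qquad Z_\pm=\sup_{F\text{ as in (7)}}\pm(\mu_n-W)F .$$

*Step 2: smoothing.* For $l\geq0$, let $S_lh(b)=E\,h(b-2^lr\xi)$ and $F_l=S_l\cdots S_0F$. Since $\gamma(\xi)\le1$, we have $F\le F_0+r$ on $H$. Thus
$$(\mu_n-W)F\ \le\ r\mu_n(H)+(\mu_n-W)F_0+W(F_0-F). \tag{8}$$
The last term is $o(r)$ uniformly in $F$. Indeed, for smooth and compactly supported $\tilde w$,
$$\int(F_0-F)\tilde w=\int F(b)\,E\{\tilde w(b+r\xi)-\tilde w(b)\}\,db=O(r^2),$$
because $E\xi=0$. Since $\gamma(\pm\xi)\le d$, replacing $\tilde w$ by $w$ changes the integral by at most $dr\int|w-\tilde w|$, which can be made an arbitrarily small multiple of $r$.

*Step 3: the empirical term.* Let $\rho_l$ be the density of $2^lr\xi$ on $H$, and put
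$$Y_l=\int_H\Big|\int\rho_l(b-u)\,(\mu_n-W)(db)\Big|\,du .$$
Then $|(\mu_n-W)S_lh|\le Y_l\sup|h|$. The operators $S_l$ commute, and $|F-S_{l+1}F|\le d\,2^{l+1}r$. Hence $F_l-F_{l+1}=S_lh$ for some $h$ with $|h|\le d\,2^{l+1}r$.

Choose $L$ with $1<2^Lr\le2$. The function $F_{L-1}$ is uniformly bounded on the bounded set that contributes to $Y_L$. Telescoping gives
$$\sup_F|(\mu_n-W)F_0|\ \le\ \sum_{l<L}d\,2^{l+1}r\,Y_l+O(1)\,Y_L .$$
The inner integral in $Y_l$ has mean zero and variance at most $\{n\varphi_0r(\nu\cdot v)\}^{-1}\int w(b)^2\rho_l(b-u)^2\,db$. Using $\rho_l\le e^2/\{|\Sigma|(2^lr)^{d-1}\}$ and (6), we obtain
$$EY_l\le\frac{e}{20d^2}\,2^{-l(d-1)/2}I_l,\qquad I_l=\int_H\Big(\int w(b)^2\rho_l(b-u)\,db\Big)^{1/2}du .$$
The $I_l$ are bounded uniformly over $l\le L$. For fixed $l$, they tend to $\int w=1$. It follows that $EY_L=O(r^{(d-1)/2})=o(r)$, and by dominated convergence,
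$$E\sup_F|(\mu_n-W)F_0|\ \le\ \frac rd\cdot\frac e{10}\sum_{l\ge0}2^{-l(d-3)/2}+o(r)\ \le\ \frac rd+o(r).$$

*Step 4: conclusion.* By (8), $EZ_+\le(1+1/d)r+o(r)$. The same argument with $-\xi$ in place of $\xi$ bounds $EZ_-$, since $F(b)\ge F(b+r\xi)-r$.

Replacing $x_i$ by $x_i'$ changes $Z_\pm$ by at most a constant times $\{\psi(x_i)+\psi(x_i')\}/n$. By the Efron–Stein inequality, $\mathrm{Var}(Z_\pm)=O(1/(nr))=o(r^2)$. The worst-case bias is therefore at most $(1+2/d)r+o_p(r)$. The claim follows from $(1+2/d)^d\le e^2$, equation (6) and Lemma A.4(i). ∎

### A.2 Proofs of main results

**Proof of Theorem 3.1.** By (2), $2CN(x_i)\ge2(C/2)\|x_i\|$. Lemma A.2 then gives $\omega_{\mathcal V}(\delta;C)\ge\omega_\emptyset(\delta;C/2)$. The inequalities follow from (5) and Lemma A.1(i).

For sharpness, take $j\in\mathcal V$, treat when the $j$th variable is negative, and place two observations at $\pm\varepsilon e_j$ with common variance $\sigma^2$. The modulus is $4CN(\varepsilon e_j)+\sqrt2\sigma\delta$. Since $N(e_j)=\|e_j\|/2$, we have $R\to2$ as $\sigma\to0$. ∎

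**Proof of Proposition 3.2.** Let $\varepsilon_n=n^{-1/(d+2)}$. For $h\ge0$,
$$\sum_{x_i\in\mathcal X_q}\frac{[\varepsilon_nh-2CN(x_i)]_+^2}{\sigma^2(x_i)}\ \to_p\ c_2\,|D\cap\mathcal K_q|\,h^{d+2},\qquad c_2=\frac{2\varphi(0)(2C)^{-d}}{(d+1)(d+2)\sigma^2(0)} .$$
The mean converges by a change of variables, and the variance is $O(\varepsilon_n^2)$. Both sides are monotone in $h$, so the convergence is locally uniform. By Lemma A.2 and Hölder's inequality,
$$\varepsilon_n^{-1}\omega_{\mathcal V}(\delta)\ \to_p\ (\delta^2/c_2)^{\frac1{d+2}}\Big(\sum_q|D\cap\mathcal K_q|^{-\frac1{d+1}}\Big)^{\frac{d+1}{d+2}} .$$
Without monotonicity the same holds with $B$ in place of $D$, and Lemma A.1(ii) gives (4). Both bodies are symmetric about the origin, so a half-space bounded by a hyperplane through the origin contains half of each. ∎

**Proof of Theorem 3.3.** *Upper bound.* By (2), $D\subseteq\{(u,y):\|(u/2,y)\|\le1\}$, and this set has volume $2^k|B|$. Let $u_+$ and $u_-$ be the positive and negative parts of $u$, both taken to be nonnegative. Equality holds if and only if
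$$\|(u_+,y)\|+\|(u_-,y)\|=\|(u,2y)\|\quad\text{for all }u,y .$$
Setting $y=0$ shows that the norm is additive over disjoint sets of coordinates in $\mathcal V$, so $\|(u,0)\|=\sum_j c_j|u_j|$. Taking $u\ge0$ gives $\|(u,y)\|=\|(u,y/2)\|+\frac12\|(0,y)\|$. Iterating this identity gives $\|(u,y)\|=\|(u,0)\|+\|(0,y)\|$. Conversely, such a norm satisfies the displayed equality.

*Lower bound.* Let $m=d-k$ and $K_y=\{u\in\mathbb R_+^k:\|(u,y)\|\le1\}$. These sets are convex and closed downward in $\mathbb R^k_+$, and $\int|K_y|\,dy=2^{-k}|B|$. When $m=0$, the variable $y$ is omitted throughout. Define
$$M(s,t)=\big|\{z:a(z)\le s,\ a(-z)\le t\}\big| .$$
This function is symmetric and homogeneous of degree $d$. Hence
$$\frac{d!\,|D|}{2^d}=\int e^{-a(z)-a(-z)}dz=\int_0^\infty\!\!\int_0^\infty e^{-s-t}M(s,t)\,ds\,dt=2\,(d+1)!\int_0^{1/2}M(s,1-s)\,ds .$$

Fix $0<s<1/2$ and let $t=1-s$. Consider the section of the set defining $M(s,t)$ on which the second block of $z$ equals $sy$. This section is
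$$\{u:u_+\in sK_y,\ u_-\in tK_{sy/t}\}\ \supseteq\ sK_y-tK_{sy/t} .$$
The inclusion holds because $u=u'-u''$ with $u',u''\ge0$ implies $u_+\le u'$ and $u_-\le u''$. Since $K_{sy/t}\supseteq K_y$, the Brunn–Minkowski inequality gives, for nonempty $K_y$,
$$|sK_y-tK_{sy/t}|^{1/k}\ \ge\ s|K_y|^{1/k}+t|K_{sy/t}|^{1/k}\ \ge\ |K_y|^{1/k}. \tag{9}$$
Thus $M(s,1-s)\ge s^m2^{-k}|B|$, and
$$G\ \ge\ 2^{m+1}(d+1)\int_0^{1/2}s^m\,ds=\frac{d+1}{m+1}.$$

*Equality in the lower bound.* If equality holds, then for almost every $y$ with $\|(0,y)\|<1$, both inequalities in (9) are equalities for almost every $s$. The second gives $K_{sy/t}=K_y$. Since $(1-\theta)K_0\subseteq K_{\theta y}\subseteq K_0$ for $\theta\in[0,1]$, letting $s\to0$ gives $K_y=K_0$.

The first equality then forces $K_0$ and $-K_0$ to be homothetic, so $K_0=u^*-K_0$ for some $u^*$. Because $0\in K_0\subseteq\mathbb R_+^k$, we get $u^*\in K_0\subseteq[0,u^*]$, and therefore $K_0=[0,u^*]$. So $B$ is the product of a box and a ball in $y$, which is the stated form. For such a norm, each nonempty section above is the box $[-tu^*,su^*]$, and equality holds throughout. ∎

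**Proof of Theorem 4.1.** If $g$ is $(C/\kappa)$-Lipschitz, then $g+(C/\kappa)\,c\cdot x$ is nondecreasing in the coordinates in $\mathcal V$, and its Lipschitz constant is at most $(C/\kappa)(1+\|c\|_*)=C$. The linear term cancels in differences, so $\omega_{\mathcal V}(\delta;C)\ge\omega_\emptyset(\delta;C/\kappa)$. The inequalities follow from (5) and Lemma A.1(i).

For sharpness, choose $v\ge0$ supported on $\mathcal V$ with $\|v\|=1$ and $c\cdot v=\|c\|_*$. If $v$ has one nonzero coordinate, then $\kappa=2$ and Theorem 3.1 applies.

Otherwise, consider the closed polygon that starts at the origin, with first edge $v$ and subsequent edges $-v_je_j$ for the $j$ with $v_j>0$. Its edges are pairwise nonparallel and meet only at vertices. Their norms sum to $\kappa$. The function $a$ equals one on the first edge vector and zero on the others. Shrinking the polygon does not affect the ratio computed below, so we may proceed as if it lay in the interior of $\mathcal X$.

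Cut each edge into $2m$ equal pieces. Label the cut points in order as $z_1,b_1,z_2,b_2,\dots,z_M,b_M$, with $z_1=z_{M+1}=0$. Then
$$\sum_la(b_l-z_l)=\sum_la(z_{l+1}-b_l)=\tfrac12 .$$
Applying (1) to each of these two pairings gives
$$\Big|\sum_lh(b_l)-\sum_lh(z_l)\Big|\le C/2\quad\text{for all }h\in\Lambda_{\mathcal V}(C). \tag{10}$$
The function $g(x)=\min_l\|x-z_l\|$ is 1-Lipschitz and vanishes at every $z_l$. For all but $O(1)$ indices as $m\to\infty$, the minimum defining $g(b_l)$ is attained at the neighbors of $b_l$ on its own edge. Hence
$$\sum_lg(b_l)=\kappa/2-O(1/m). \tag{11}$$

Let $W$ be uniform on $\{b_l\}$. Place one treated and one control observation within distance $\varepsilon$ of each $z_l$, with all points distinct. Since $d\ge2$, a diffeomorphism of $\mathcal X$ can carry any finite list of distinct interior points to any other. The preimage of a half-space under a suitable diffeomorphism is therefore an allocation rule that has every $b_l$ on its boundary and every observation on its assigned side.

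Let the variance be $\sigma^2$. By (10) and (3), the difference of group means gives
$$\mathcal L_{\mathcal V}(C)\le2C/M+O(\varepsilon+\sigma).$$
Without monotonicity, the choices $f_t=-f_c=\pm C[g-\varepsilon]_+$ vanish at all observations. By (11),
$$\mathcal L_\emptyset(C)\ge\omega_\emptyset(0;C)\ge2C\{\kappa-O(1/m)\}/M-O(\varepsilon).$$
Let $\varepsilon,\sigma\to0$ and then $m\to\infty$. ∎

**Proof of Proposition 4.2.** Let $v$ attain $\lambda=\lambda_{\mathcal V}$, and write $x=b+tv$ with $b\in H$. Put $\varepsilon_n=n^{-1/3}$ and $J=\int_Hw^{3/2}\sigma\varphi^{-1/2}$. We show that
$$\varepsilon_n^{-1}\omega_{\mathcal V}(\delta)\ \to_p\ (3C\lambda\delta^2)^{1/3}(2J)^{2/3}. \tag{12}$$

*Lower bound.* The support function of $P-P$ is $2N$, so $\lambda\nu\in P-P$. For $0<\lambda'<\lambda$, there are thus interior points $\beta,\beta'$ of $P$ with $\beta-\beta'=\lambda'\nu$. Let $h\ge0$ be a smooth function on $H$, compactly supported in the interior of $\mathcal X$. For large $n$, the functions
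$$C\beta\cdot x\quad\text{and}\quad\max\{C\beta\cdot x,\ C\beta'\cdot x+\varepsilon_nh(b)\}$$
belong to $\Lambda_{\mathcal V}(C)$. Their difference is $[\varepsilon_nh(b)-C\lambda't]_+$. Use this pair on the side $t>0$, and exchange $\beta$ and $\beta'$ on the other side.

With suitable signs, we obtain a difference $g$ such that $L_Wg=2\varepsilon_n\int hw$ and
$$\sum_i\frac{g(x_i)^2}{\sigma^2(x_i)}\ \to_p\ \frac{2}{3C\lambda'}\int_H\frac{h^3\varphi}{\sigma^2}.$$
Letting $h$ approach multiples of $\sigma\sqrt{w/\varphi}$ in $L^3$, and $\lambda'\uparrow\lambda$, gives the lower bound in (12).

*Upper bound.* For $\theta>0$, let $h(b)=\theta\varepsilon_n\sigma(b)\sqrt{w(b)/\varphi(b)}$ and
$$\Psi(x)=\frac{2w(b)}{h(b)}\Big[1-\frac{|t|}{h(b)}\Big]_+ ,$$
with $\Psi=0$ where $w=0$. A difference $g$ of two members of $\Lambda_{\mathcal V}(C)$ satisfies $|g(b+tv)-g(b)|\le C\lambda|t|$. On each side, therefore,
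$$\Big|\int g\,dW-\int_{\mathcal X_q}\Psi g\Big|\le C\lambda\theta\varepsilon_nJ/3 .$$

Cover the support of $\Psi$ on each side by cells of side $n^{-2/5}$ in the coordinates $(b,t)$. Define weights $\pi_i$ by sharing the $\Psi$-mass of each cell equally among its observations. By a Chernoff bound, the cell counts are $1+o_p(1)$ times their expectations, uniformly over cells. When no cell is empty, replacing $\int_{\mathcal X_q}\Psi g$ by $\sum_{x_i\in\mathcal X_q}\pi_ig(x_i)$ costs $O(n^{-2/5})$, uniformly in $g$. By the Cauchy–Schwarz inequality within cells, summing over both sides,
$$\sum_i\pi_i^2\sigma^2(x_i)\le(1+o_p(1))\int\frac{\Psi^2\sigma^2}{n\varphi}=(1+o_p(1))\frac{8J\varepsilon_n^2}{3\theta}.$$
Hence $\varepsilon_n^{-1}\omega_{\mathcal V}(\delta)\le2C\lambda\theta J/3+\delta\{8J/(3\theta)\}^{1/2}+o_p(1)$. Minimizing over $\theta$ completes the proof of (12).

The same limit holds for $\mathcal V=\emptyset$, so Lemma A.1(ii) gives $R^3\to_p\lambda_\emptyset/\lambda_{\mathcal V}$. This is at most 2 by (2). If $\nu\ge0$ is supported on $\mathcal V$, then $\lambda_\emptyset$ is attained at some $v\ge0$ supported on $\mathcal V$. For that vector $N(v)=\|v\|/2$, so the ratio equals 2. ∎

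**Proof of Theorem 4.3.** *Lower bound on the length.* Let $\beta$ be the Santaló point of $P$, and let $T=T_\beta$, with gauge $\gamma(z)=a(z)-\beta\cdot z$. Define
$$h_q^+(x)=C\min_{x_i\in\mathcal X_q}\{\beta\cdot x_i+a(x-x_i)\},\qquad h_q^-(x)=C\max_{x_i\in\mathcal X_q}\{\beta\cdot x_i-a(x_i-x)\}.$$
Both belong to $\Lambda_{\mathcal V}(C)$, and both equal $C\beta\cdot x_i$ at the observations of group $q$. Their difference at $b$ is
$$C\min_{x_i\in\mathcal X_q}\gamma(b-x_i)+C\min_{x_i\in\mathcal X_q}\gamma(x_i-b).$$
Hence $\mathcal L_{\mathcal V}\ge\omega_{\mathcal V}(0)\ge\sum_q\int(h_q^+-h_q^-)\,dW$. Apply Lemma A.3 to $T$ and to $-T$. The volumes $|T\cap H_q|$ and $|(-T)\cap H_q|$ sum to $|T|$, and $t\mapsto t^{-1/d}$ is convex. Therefore
$$n^{1/d}\mathcal L_{\mathcal V}\ \ge\ A\,\overline G^{-1/d}-o_p(1). \tag{13}$$

*Nearest neighbors.* For each $q$, let $i(b)$ index the observation in $\mathcal X_q$ that is closest to $b$ in the norm $N$, and put $z(b)=x_{i(b)}-b$. Estimate $\int f_q\,dW$ by
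$$\int\Big[y_{i(b)}-\tfrac C2\{a(z(b))-a(-z(b))\}\Big]dW(b).$$
By (1), the bias is at most $C\int N(z(b))\,dW(b)$. The weights are nonnegative and sum to one, and by Lemma A.3 the largest is $O_p((\log n/n)^{(d-1)/d})$. The variance is at most of that order, which is $o_p(n^{-2/d})$ for $d\ge4$. By (3) and Lemma A.3,
$$n^{1/d}\mathcal L_{\mathcal V}\ \le\ A\,G^{-1/d}+o_p(1). \tag{14}$$
When $\mathcal V=\emptyset$ we have $G=\overline G=1$, so (13) and (14) give $n^{1/d}\mathcal L_\emptyset\to_pA$.

*Pooling.* Partition the support of $W$ into finitely many pieces of small diameter. Apply Lemma A.5 to the normalized restriction of $W$ to each piece, and average the resulting estimators with the masses of the pieces as weights. As the partition is refined, the average of the factors $\varphi_0^{-1/d}$ can be made to approach $\int\varphi^{-1/d}dW$. Since $\Gamma(1+1/d)^d>1/2$, we obtain
$$n^{1/d}\mathcal L_{\mathcal V}\ \le\ A\,\{\overline G/(c_0d^6)\}^{-1/d}+o_p(1). \tag{15}$$
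The bounds on $R^d$ follow from (13)–(15).

*The bound on $\overline G$.* For $j\in\mathcal V$, each line parallel to $e_j$ that meets $P$ does so in a segment of the form $0\le\beta_j\le t$. Steiner symmetrization along $e_j$ replaces this segment by $|\beta_j|\le t/2$. Doing this for each $j\in\mathcal V$ in turn transforms $P$ into
$$\{\beta:\|(2\beta_{\mathcal V},\beta_{\mathcal V^c})\|_*\le1\}.$$
The polar of this symmetric body is $\{(u,y):\|(u/2,y)\|\le1\}$, which has volume $2^k|B|$. By (F2), $\overline G\le2^k$. ∎
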